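# Identifying large groups of simultaneously extreme variables from their small subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CLEF algorithm searches for groups of variables that can be large simultaneously. It compares a conditional tail dependence coefficient with a tolerance $\kappa$ that is the same for all group sizes. We show that such a tolerance makes the problem local. If the coefficients at which the search stops fall short of $\kappa$ by at least $\delta$, then all groups are determined by subgroups of at most $1+1/\delta$ variables. In dimension $d$, a rank-based estimator recovers them from order $\delta^{-2-1/\kappa}\log d$ exceedances per variable. The groups may have any size and need never be extreme as a whole in the sample. The rate is minimax optimal. When the target consists of all groups with a positive joint tail coefficient, the minimax number of exceedances is $4^{1/\kappa}\log d$ up to powers of $\kappa$, and every variable belongs to a bounded number of maximal groups. We also prove that tolerances free of the group size exist in the logistic, Hüsler–Reiss and Student models.

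*Keywords*: multivariate extremes; asymptotic dependence; high dimension; minimax rate; Helly-type theorem

## 1 Introduction

A river network or a financial market may contain hundreds of components that are capable of being extreme at the same time, although the record contains no event in which all of them were. The probability of a joint exceedance decreases as a group grows, so the largest groups are the hardest to observe. We ask whether they can be identified nonetheless, without a parametric model, and how many extremes this takes.

The methods of Goix et al. [14], Simpson et al. [18] and Meyer and Wintenberger [15] detect a group through observations that are extreme in all of its components. So does the CLEF algorithm of Chiapino and Sabourin [7], which enlarges groups one variable at a time, in the manner of Apriori [1]. CLEF keeps a group $\alpha$ if the probability $\kappa_\alpha$ that all its variables are large, given that all but at most one are, exceeds a tolerance. The purpose of this coefficient is to let one tolerance serve for all sizes. Chiapino, Sabourin and Segers [8] derived the limit law of its empirical version in fixed dimension and turned the criterion into a test. Their results do not bound the probability that the output as a whole is correct when the dimension is large, nor do they show that a common tolerance exists. Moreover, CLEF examines about $2^s$ subgroups before it finds a group of size $s$.

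Several results for growing dimension have appeared since. Boulin et al. [4] recover a partition into asymptotically independent blocks from pairwise coefficients. Boulin and Bücher [3] allow overlap, in linear factor models where every factor has a variable that loads on it alone. Butsch and Fasen-Hartmann [6] estimate the number of extremal directions when the dimension grows and the true directions stay fixed. Bücher et al. [5] develop simultaneous inference for many low-dimensional margins. To our knowledge, no earlier nonparametric guarantee covers overlapping groups that are too large to produce a single joint exceedance.

We obtain three kinds of results.

1. *Structure.* An elementary inequality, valid for every exponent measure, shows that $\kappa_\alpha$ can drop abruptly only at small groups. If all tail-dependent groups have $\kappa_\alpha\ge 0.08$, the tolerance used in [8], then a group of any size is tail dependent as soon as its subgroups of at most twelve variables are. A common tolerance also forces the number of maximal groups to be at most linear in $d$.
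2. *Sample size.* We determine the minimax number of exceedances needed for exact recovery. It is logarithmic in $d$ and involves neither the sizes nor the masses of the maximal groups. The estimator runs in polynomial time for fixed tolerances, needs no smoothness condition, and allows for serial dependence.
3. *Models.* We bound $\kappa_\alpha$ from below, uniformly in the group size, in the standard parametric families. In every Hüsler–Reiss model, the smallest coefficient is attained at a pair.

Section 2 sets up the problem and Section 3 gives the structural results. Upper and lower bounds on the sample size are in Sections 4 and 5. Parametric models are treated in Section 6, and Section 7 lists what remains open. Appendix A contains the proofs and Appendix B the algorithm.

## 2 Joint and conditional tail dependence coefficients

Let $\boldsymbol X$ be a random vector in $\mathbb R^d$, $d\ge2$, with continuous margins $F_j$, and put $V_j=1/\{1-F_j(X_j)\}$. We assume that $\boldsymbol V$ is regularly varying with exponent measure $\mu$. That is, $u^{-1}\mathbb P[u\boldsymbol V\in A]\to\mu(A)$ as $u\downarrow0$, for all $\mu$-continuity sets $A$ bounded away from the origin.

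A *group* is a nonempty subset $\alpha$ of $\{1,\dots,d\}$. Let $\Gamma_\alpha$ be the set of $\boldsymbol x$ with $x_j>1$ for all $j\in\alpha$. For $|\alpha|\ge2$, let $\Delta_\alpha$ be the set of $\boldsymbol x$ with $x_j>1$ for all but at most one $j\in\alpha$. The joint and conditional tail dependence coefficients are
$$
\rho_\alpha=\mu(\Gamma_\alpha),\qquad \kappa_\alpha=\rho_\alpha/\mu(\Delta_\alpha),
$$
where $0/0=0$. We have $\rho_{\{j\}}=1$ and, as noted in [8],
$$
\sum_{j\in\alpha}\rho_{\alpha\setminus j}=\mu(\Delta_\alpha)+(|\alpha|-1)\rho_\alpha. \tag{1}
$$
The collection of tail-dependent groups is $\mathbb M=\{\alpha:\rho_\alpha>0\}$.

Fix a tolerance $\kappa\in(0,1)$ and a margin $\delta\in(0,\kappa]$. Throughout, we write
$$
D=1/\kappa-1 .
$$
Define
$$
\begin{aligned}
\mathbb M_\kappa&=\{\alpha:\ \kappa_\beta\ge\kappa\text{ for all }\beta\subset\alpha\text{ with }|\beta|\ge2\},\\
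\mathbb M'&=\{\alpha:\ \kappa_\beta>\kappa-\delta\text{ for all }\beta\subset\alpha\text{ with }|\beta|\ge2\}.
\end{aligned}
$$
Then $\mathbb M_\kappa\subset\mathbb M'\subset\mathbb M$. Apart from singletons, $\mathbb M_\kappa$ is the collection that CLEF builds when given the true coefficients. A *stopping group* is a group outside $\mathbb M_\kappa$ whose proper subgroups all belong to $\mathbb M_\kappa$.

**Condition 1 (Separation).** Every stopping group $\alpha$ satisfies $\kappa_\alpha\le\kappa-\delta$. Equivalently, $\mathbb M'=\mathbb M_\kappa$.

The condition says that the target does not change when the tolerance varies in $(\kappa-\delta,\kappa]$. For $\delta=\kappa$ it reads
$$
\kappa_\alpha\ge\kappa\quad\text{whenever } |\alpha|\ge2 \text{ and }\rho_\alpha>0. \tag{2}
$$
This is necessary and sufficient for $\mathbb M_\kappa=\mathbb M$. It is therefore exactly the assumption under which the criterion of [7, 8] identifies the tail-dependent groups. Taking $\delta<\kappa$ allows for groups with a small positive coefficient that one wishes to discard, such as those created by noisy features.

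## 3 From small groups to large ones

Put
$$
h=\max\{2,\ 1+\lfloor(1-\kappa)/\delta\rfloor\}. \tag{3}
$$
For $\delta=\kappa\le1/2$, this is $h=\lfloor1/\kappa\rfloor$.

**Theorem 1.** *Let $\mu$ be any exponent measure.*

*(i) If $|\alpha|\ge3$, then*
$$
\sum_{j\in\alpha}\kappa_{\alpha\setminus j}\le1+(|\alpha|-1)\kappa_\alpha .
$$

*(ii) Under Condition 1, every stopping group has at most $h$ elements. Hence a group belongs to $\mathbb M_\kappa$ if and only if all its subgroups of at most $h$ elements do.*

*(iii) If $\alpha\in\mathbb M_\kappa$ and $|\alpha|=s$, then*
$$
\rho_\alpha\ge\prod_{r=2}^s\frac r{r+D}\ge s^{-D}.
$$

*The bound $h$ in (ii) and the product in (iii) are attained.*

Part (ii) has the form of Helly's theorem, with $h$ in place of the dimension plus one. Part (iii) ensures that the small groups on which everything depends are observed often enough. The proof is a leave-one-out count, in the spirit of the sampling lemma of Gärtner and Welzl [13].

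Under (2), part (ii) concerns $\mathbb M$ itself and applies whichever test is used. In particular, the Peng and Hill tests of [8] need only be run on groups of at most $h$ variables.

A collection determined by its pairs can still have exponentially many maximal elements. The next result excludes this under (2).

**Theorem 2.** *(i) If (2) holds with $\kappa\le1/2$, then every variable belongs to at most $(2/\kappa)^{3/\kappa}$ maximal elements of $\mathbb M$.*

*(ii) Conversely, consider a family of non-nested groups such that each variable lies in at least one and at most $L$ of them. It is the family of maximal elements of $\mathbb M$ for some exponent measure that satisfies (2) with $\kappa=1/(2L)$.*

*(iii) If $1/\kappa\ge7$ is an integer, a variable can belong to $2^{1/\kappa-1}$ maximal elements of $\mathbb M$ under (2).*

Thus a sequence of group structures is compatible with a fixed tolerance if and only if its overlap is bounded.

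## 4 Estimating the collection of groups

Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be part of a strictly stationary sequence with marginal law that of $\boldsymbol X$. Let $\beta_{\rm mix}(q)$ be its absolute regularity coefficient at lag $q$, which is zero for independent data. Let $R_{i,j}$ be the rank of $X_{i,j}$ within component $j$, with ties broken arbitrarily. For an integer $k\le n/2$, put $t=k/n$ and $E_i=\{j:R_{i,j}>n-k\}$. The empirical coefficient of [7, 8] is
$$
\widehat\kappa_\beta=\frac{\#\{i:\beta\subset E_i\}}{\#\{i:|\beta\setminus E_i|\le1\}} .
$$
Our estimator uses it for small groups only:
$$
\widehat{\mathbb M}=\{\alpha:\ \widehat\kappa_\beta\ge\kappa-\delta/2\text{ for all }\beta\subset\alpha\text{ with }2\le|\beta|\le h\}. \tag{4}
$$
The bias condition also involves small groups only. Let
$$
\rho_*=\min\{\rho_\alpha:\alpha\in\mathbb M',\ |\alpha|\le h-1\}>0 .
$$

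**Condition 2 (Bias).** For all groups $\beta$ with $2\le|\beta|\le h$, all $B\in\{\Gamma_\beta,\Delta_\beta\}$ and all $u\in[t/2,2t]$,
$$
\bigl|u^{-1}\mathbb P[u\boldsymbol V\in B]-\mu(B)\bigr|\le\delta\rho_*/20 .
$$

**Theorem 3.** *Let $h\ge2$ be any integer, let Condition 2 hold, and let $q$ divide $n$. With probability at least*
$$
1-8q\,d^{h}\exp\Bigl(-\frac{\delta^2\rho_*k}{1200\,q}\Bigr)-n\beta_{\rm mix}(q),
$$
*we have $\mathbb M_\kappa\subset\widehat{\mathbb M}$, and every member of $\widehat{\mathbb M}$ with at most $h$ elements lies in $\mathbb M'$. If Condition 1 holds and $h$ is given by (3), then $\widehat{\mathbb M}=\mathbb M_\kappa$ on the same event.*

The first inclusion does not require separation. It controls the probability of discarding any member of $\mathbb M_\kappa$, simultaneously over all sizes. From now on, $h$ is given by (3) unless stated otherwise.

**Corollary 1.** *For independent data satisfying Conditions 1 and 2, we have $\mathbb P[\widehat{\mathbb M}=\mathbb M_\kappa]\ge1-1/d$ provided that*
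$$
k\ge7200\,\delta^{-2-1/\kappa}\log d .
$$
*If $\delta=\kappa$, so that $\mathbb M_\kappa=\mathbb M$, it suffices that $k\ge1800\,\kappa^{-3}4^{1/\kappa}\log d$.*

Suppose that the bias tends to zero with $t$ at a rate that is uniform in $d$ and over groups of at most $h$ variables. Then $t$ can be kept fixed, and a total sample size of order $\log d$ suffices.

The groups recovered in this way need not have been observed.

**Proposition 1.** *Let $t\le\kappa/8$. For each $d$, there is a law satisfying Conditions 1 and 2 with $\delta=\kappa$, whose only maximal group is $\{1,\dots,d\}$, and such that for independent data*
$$
\mathbb P\bigl[\exists i:E_i=\{1,\dots,d\}\bigr]\le C_\kappa\,k\,d^{-D}+d\,e^{-k/4}.
$$

In the range $\log d\ll k\ll d^{D}$, the estimator (4) finds this group with probability tending to one. Every rule that requires a joint exceedance misses it with probability tending to one. This includes the original CLEF and its Peng and Hill variants.

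*Remark 1.* Fix $h$. After ranking, the coefficients in (4) take $O(nd^h)$ operations. The maximal elements of $\widehat{\mathbb M}$ are the maximal independent sets of a hypergraph whose edges have at most $h$ elements. Such sets can be listed in time polynomial in the sizes of the input and the output [11]. Under (2), on the event of Theorem 3, there are $O(d)$ of them by Theorem 2.

## 5 Minimax lower bounds

Let $\mathcal P$ be the class of laws on $\mathbb R^d$ as in Section 2 that satisfy Conditions 1 and 2 with $t=k/n$. For $n$ independent observations, define
$$
\mathcal R=\inf_{\widetilde{\mathbb M}}\ \sup_{P\in\mathcal P}\ P^{\otimes n}\bigl[\widetilde{\mathbb M}\ne\mathbb M_\kappa\bigr].
$$
The infimum runs over all estimators, whether rank-based or not.

**Theorem 4.** *(a) For each $\kappa\in(0,1)$ there is $c>0$ such that $\mathcal R\ge1/2$ whenever $\delta\le c$, $d\ge\delta^{-2}$, $t\le c\delta$ and*
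$$
k\le c\,\delta^{-2-1/\kappa}\log d .
$$

*(b) There is an absolute constant $c>0$ such that $\mathcal R\ge1/2$ whenever $\delta=\kappa\le1/16$, $d\ge\kappa^{-2}$, $t\le\kappa^34^{-1/\kappa}/20$ and*
$$
k\le c\,\kappa^{3}\,4^{1/\kappa}\log d .
$$

Part (a) matches Corollary 1 up to a constant that depends on $\kappa$ only. Part (b) shows that the base $4$ is exact.

The rate in (a) is a product of three costs. The decisive groups have about $1/\delta$ elements, and their mass can be as small as $\delta^{1/\kappa-1}$. Their coefficients must be estimated to within $\delta$, which costs a factor $\delta^{-2}$. Finally, the logarithm of their number is of order $\delta^{-1}\log d$.

The difficulty in the proof is to incur all three costs without violating Condition 1. Changing the coefficient of one group also changes those of nearby groups, and may push them into the forbidden interval $(\kappa-\delta,\kappa)$. We prevent this by arranging for the largest groups to form an error-correcting code.

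## 6 The conditional coefficient in parametric models

A nonnegative random vector $\boldsymbol W$ with unit means generates the exponent measure $\mu(A)=\int_0^\infty\mathbb P[r\boldsymbol W\in A]\,r^{-2}\,\mathrm dr$. If $W_{(1)}\le W_{(2)}$ are the two smallest of the $W_j$, $j\in\alpha$, then
$$
\kappa_\alpha=\mathbb E[W_{(1)}]\big/\mathbb E[W_{(2)}]. \tag{5}
$$

**Theorem 5.** *(a) (Hüsler–Reiss.) Let $W_j=\exp\{G_j-\operatorname{Var}(G_j)/2\}$, where $\boldsymbol G$ is centered Gaussian and $\sigma_{ij}^2=\operatorname{Var}(G_i-G_j)>0$ for $i\ne j$. Then, for $|\alpha|\ge2$,*
$$
\kappa_\alpha\ge\min_{i,j\in\alpha,\ i\ne j}\kappa_{\{i,j\}} .
$$

*(b) If the variables $\log W_j$ are independent with a common log-concave density, then $\kappa_\alpha$ is nondecreasing in $|\alpha|$.*

*(c) (Student.) Let $W_j$ be proportional to $\max(G_j,0)^\tau$, where $\tau>0$. Suppose that $\boldsymbol G$ is centered, nonsingular Gaussian, with unit variances and all correlations at least $r>0$. Then $\kappa_\alpha\ge c_\tau r^{1+\tau}$, where $c_\tau>0$ depends on $\tau$ only.*

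Part (b) covers the logistic, negative logistic and symmetric Dirichlet models, which have Fréchet, Weibull and gamma generators. Part (c) covers the Student copula with $\tau$ degrees of freedom [17].

By (a), in a Hüsler–Reiss model both $\mathbb M_\kappa$ and $\mathbb M'$ are determined by their pairs. Theorem 3 with $h=2$ then gives $\mathbb M_\kappa\subset\widehat{\mathbb M}\subset\mathbb M'$ from order $\delta^{-2}\log d$ exceedances of independent data, without Condition 1.

Overlapping groups arise from asymmetric mixtures as in [16, 20].

**Proposition 2.** *Let $\mu_0$ be an exponent measure whose conditional coefficients are all at least $\kappa_0>0$. Let $a>0$ and let $a_{jl}\in\{0\}\cup[a,1]$ satisfy $\sum_la_{jl}=1$ for every $j$. Let $\mu$ be the sum over $l$ of the images of $\mu_0$ under $\boldsymbol x\mapsto(a_{jl}x_j)_j$. Then $\mathbb M$ consists of the subgroups of the sets $\alpha_l=\{j:a_{jl}>0\}$, and (2) holds with $\kappa=a^2\kappa_0/2$.*

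This includes max-linear models and the noise-free asymmetric logistic model in the experiments of [8], with groups of any size.

## 7 Conclusion

A tolerance that separates groups of all sizes has strong consequences. It reduces the identification problem to groups of bounded size, and it permits exact recovery from a number of extremes that is logarithmic in the dimension. The worst-case cost is exponential in $1/\kappa$, and Theorem 4 shows that no method avoids it. For a given model, the cost in Theorem 3 is governed by $\rho_*$ and can be far smaller.

Two gaps remain. The largest possible overlap in Theorem 2 is only located between $2^{1/\kappa-1}$ and $(2/\kappa)^{3/\kappa}$, and the power of $\kappa$ that accompanies $4^{1/\kappa}$ is not determined. We have not optimized the numerical constants or studied the estimator by simulation.

## Appendix A. Proofs

### A.1 Pattern measures

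Our examples come from finite measures $\nu$ on the subsets $S$ of $\{1,\dots,d\}$, which we call pattern measures. Write $|\nu|$ for the total mass and $m_j=\nu\{S:j\in S\}$ for the margins. Put
$$
\nu(\Gamma_\beta)=\nu\{S:\beta\subset S\},\qquad\nu(\Delta_\beta)=\nu\{S:|\beta\setminus S|\le1\},
$$
and let $\kappa_\beta(\nu)$ be their ratio. The *slack*
$$
\Psi_\beta(\nu)=D\,\nu(\Gamma_\beta)-\nu\{S:|\beta\setminus S|=1\}=\nu(\Gamma_\beta)/\kappa-\nu(\Delta_\beta)
$$
is linear in $\nu$. When $\nu(\Delta_\beta)>0$, it satisfies
$$
\kappa_\beta(\nu)-\kappa=\kappa\,\Psi_\beta(\nu)/\nu(\Delta_\beta). \tag{6}
$$

Let $Q_x$ be the law of a random set that contains each variable independently with probability $x$. For $0\le\varepsilon<1$, put
$$
\lambda_\varepsilon=\int_\varepsilon^1Q_x\,(1-x)^{D-1}\,\mathrm dx .
$$
For $|\beta|=r$, we have
$$
p_r:=\lambda_\varepsilon(\Gamma_\beta)=\int_\varepsilon^1x^r(1-x)^{D-1}\mathrm dx,\qquad
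\psi_r:=\Psi_\beta(\lambda_\varepsilon)=\varepsilon^r(1-\varepsilon)^D. \tag{7}
$$
The second formula holds because $\{Dx^r-rx^{r-1}(1-x)\}(1-x)^{D-1}$ is the derivative of $-x^r(1-x)^D$. By the asymptotics of the beta function, $r^Dp_r$ has a finite positive limit as $r\to\infty$.

**Lemma 1.** *Let $m>0$ and $0\le\xi\le1/2$. To every pattern measure with $(1-\xi)m\le m_j\le m$ for all $j$ and $8t|\nu|\le m$, one can associate a law $P_\nu$ as in Section 2 with the following properties.*

*(i) The bias in Condition 2 vanishes for all groups and all $u\le2t$.*

*(ii) We have $|\kappa_\beta-\kappa_\beta(\nu)|\le\xi$. If all margins $m_j$ are equal, then $\kappa_\beta=\kappa_\beta(\nu)$ and $\rho_\beta=\nu(\Gamma_\beta)/m_1$.*

*(iii) If $\nu$ and $\nu'=(1-f)\nu$ satisfy the assumptions with the same $m$, then*
$$
\mathrm{KL}\bigl(P_{\nu'}^{\otimes n}\,\|\,P_\nu^{\otimes n}\bigr)\le\frac{8k}m\int f^2\,\mathrm d\nu .
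$$

*Proof.* Let $Z=S$ with probability $4t\nu\{S\}/m$. With the remaining probability, which is at least $1/2$, let $Z$ be an extra symbol. Let $U$ be uniform on $(0,1)$ and independent of $Z$. Put $X_j=1/U$ if $Z$ is a set containing $j$, and $X_j=-U$ otherwise.

The margins of $\boldsymbol X$ are continuous. In the first case $V_j=m/(4tm_jU)$, and in the second $V_j\le1/(2t)$. Hence $\boldsymbol V$ is regularly varying. For $u\le2t$, we have $uV_j>1$ if and only if $j\in Z$ and $U<um/(4tm_j)$, and this threshold is at most one. For $B\in\{\Gamma_\beta,\Delta_\beta\}$, the probability $\mathbb P[u\boldsymbol V\in B]$ is therefore proportional to $u$, and
$$
\nu(B)/\max_jm_j\le\mu(B)\le\nu(B)/\min_jm_j .
$$
This proves (i) and (ii).

For one observation, the divergence in (iii) is at most the chi-square divergence between the two laws of $Z$. The latter is at most
$$
\frac{4t}m\int f^2\,\mathrm d\nu+2\Bigl(\frac{4t}m\int f\,\mathrm d\nu\Bigr)^2\le\frac{8t}m\int f^2\,\mathrm d\nu,
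$$
by the Cauchy–Schwarz inequality. Multiply by $n$. ∎

In particular, on taking $t$ small, every pattern measure with equal positive margins yields an exponent measure with the same conditional coefficients.

### A.2 Structural results

*Proof of Theorem 1.* Let $s=|\alpha|$.

(i) If $\mu(\Delta_\alpha)=0$, then all $\rho_{\alpha\setminus j}$ vanish and so does the left-hand side. Otherwise, the inclusion $\Delta_\alpha\subset\Delta_{\alpha\setminus j}$ gives $\kappa_{\alpha\setminus j}\le\rho_{\alpha\setminus j}/\mu(\Delta_\alpha)$. Sum over $j$ and use (1).

(ii) For a stopping group with $s\ge3$, part (i) gives $s\kappa\le1+(s-1)(\kappa-\delta)$. This is $(s-1)\delta\le1-\kappa$, so $s\le h$. The second claim follows because every group outside $\mathbb M_\kappa$ contains a stopping group.

(iii) By (1) and $\kappa_\alpha\ge\kappa$, we have $\sum_j\rho_{\alpha\setminus j}\le(s+D)\rho_\alpha$. Hence $\rho_\alpha\ge\rho_{\alpha\setminus j}\,s/(s+D)$ for some $j$, and induction gives the product. Further, $\sum_{r=2}^s\log(1+D/r)\le D\log s$.

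For sharpness of (iii), take $\lambda_0$. By (7), all its conditional coefficients equal $\kappa$, and $p_r/p_{r-1}=r/(r+D)$.

For sharpness of (ii), a tail-independent pair suffices if $h=2$. Otherwise, on $h$ variables, put mass $\kappa-\delta$ on the full set and mass $(1-\kappa+\delta)/h$ on each set of size $h-1$. A group of size $r$ has coefficient $1-r(1-\kappa+\delta)/h$. This equals $\kappa-\delta$ for $r=h$, and is at least $\kappa$ for $r<h$ because $(h-1)\delta\le1-\kappa$. ∎

We record another consequence of (iii). If $\alpha\in\mathbb M_\kappa$ and $|\alpha|-1\le TD$, then $\log(1/\rho_\alpha)\le\int_0^{TD}\log(1+D/x)\,\mathrm dx$. Evaluating the integral gives
$$
\rho_\alpha\ge\Bigl\{\frac{T^T}{(1+T)^{1+T}}\Bigr\}^{D}\ge\{e(1+T)\}^{-D}. \tag{8}
$$

*Proof of Theorem 2.* (i) Here $\mathbb M=\mathbb M_\kappa$, and stopping groups have at most $D+1$ elements. Fix a variable $v$ and a maximal group $\alpha$ containing it. We build subgroups $\{v\}=\beta_0\subset\beta_1\subset\cdots$ of $\alpha$. We stop at the first one that lies in no other maximal group.

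If $\beta_T$ lies in another maximal group, there is $w\notin\alpha$ with $\beta_T\cup\{w\}\in\mathbb M$. Since $\Gamma_{\beta_T}\subset\Delta_{\beta_T\cup\{w\}}$, assumption (2) gives
$$
\rho_{\beta_T\cup\{w\}}\ge\kappa\rho_{\beta_T}.
$$
By maximality, $\alpha\cup\{w\}$ contains a stopping group. It has the form $\gamma\cup\{w\}$ with $\gamma\subset\alpha$ and $|\gamma|\le D$. Put $\beta_{T+1}=\beta_T\cup\gamma$. The sets $\Gamma_{\beta_{T+1}}$ and $\Gamma_{\beta_T\cup\{w\}}$ lie in $\Gamma_{\beta_T}$, and their intersection is $\mu$-null. Thus $\rho_{\beta_{T+1}}\le(1-\kappa)\rho_{\beta_T}$.

The masses therefore decay geometrically, whereas (8) allows only polynomial decay. With $y=e(1+T)$,
$$
y^{-D}\le\rho_{\beta_T}\le e^{-\kappa T}.
$$
It follows that $1+T\le(1+D/\kappa)\log y\le\kappa^{-2}\log y$. Since $e\log y\le3y^{1/3}$, we get $y\le(3\kappa^{-2})^{3/2}\le(2/\kappa)^3$. So the construction stops, at a group $\beta(\alpha)$ with $\rho_{\beta(\alpha)}\ge(\kappa/2)^{3D}$.

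For distinct maximal groups $\alpha,\alpha'$ containing $v$, no maximal group contains $\beta(\alpha)\cup\beta(\alpha')$. The sets $\Gamma_{\beta(\alpha)}$ are thus disjoint up to null sets. They lie in $\Gamma_{\{v\}}$, which has mass one. Hence there are at most $(2/\kappa)^{3D}$ of them.

(ii) Put mass $1/L$ on each group of the family, and add mass on singletons to make all margins equal to one. A subgroup $\beta$ of a member has $\rho_\beta\ge1/L$, and all other groups have $\rho_\beta=0$. Moreover $\mu(\Delta_\beta)\le2$, since $\Delta_\beta\subset\Gamma_{\{i\}}\cup\Gamma_{\{j\}}$ for distinct $i,j\in\beta$.

(iii) Take a variable $v$ and $D\ge6$ disjoint pairs of further variables. Put mass $2^{-D}$ on each set consisting of $v$ and one variable from each pair. Add mass $1/2$ on each singleton other than $\{v\}$. Tail-dependent pairs have coefficient $1/3$ or $1/7$. A larger tail-dependent group with $r$ elements other than $v$ has coefficient $1/(r+1)\ge\kappa$. There are $2^D$ maximal groups, and all contain $v$. ∎

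### A.3 Upper bounds

*Proof of Theorem 3.* First let the data be independent and $q=1$. Put $\epsilon=\delta/20$ and $t_\pm=(1\pm\epsilon)t$. By Bernstein's inequality, a binomial variable $N$ with mean at most $(1+\epsilon)^2z$ satisfies
$$
\mathbb P[|N-\mathbb EN|>\epsilon z]\le2\exp(-\epsilon^2z/3). \tag{9}
$$
Let $\mathcal B$ consist of the groups $\beta$ with $2\le|\beta|\le h$ whose proper subgroups all lie in $\mathbb M'$. For such $\beta$, we have $y_\beta:=\mu(\Delta_\beta)\ge\rho_*$. Apply (9) to two families of counts:

- $\#\{i:t_\pm V_{i,j}>1\}$ for each $j$, with $z=k$;
- $N_\pm(B)=\#\{i:t_\pm\boldsymbol V_i\in B\}$ for $\beta\in\mathcal B$ and $B\in\{\Gamma_\beta,\Delta_\beta\}$, with $z=ky_\beta$.

For the second family, Condition 2 gives the required bound on the means. At most $d^h$ groups have $h$ or fewer elements. So all these deviations are at most $\epsilon z$, outside an event of probability at most $8d^h\exp(-\epsilon^2\rho_*k/3)$.

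The first family then gives $\#\{i:t_-V_{i,j}>1\}\le k\le\#\{i:t_+V_{i,j}>1\}$. Hence, for all $i$,
$$
\{j:t_-V_{i,j}>1\}\subset E_i\subset\{j:t_+V_{i,j}>1\}.
$$
The sets $\Gamma_\beta$ and $\Delta_\beta$ are increasing. The numerator and denominator of $\widehat\kappa_\beta$ therefore lie between the corresponding counts $N_-(B)$ and $N_+(B)$. By the second family and Condition 2,
$$
|N_\pm(B)/k-\mu(B)|\le(3+\epsilon)\epsilon\,y_\beta .
$$
For all $\beta\in\mathcal B$, we conclude that
$$
|\widehat\kappa_\beta-\kappa_\beta|\le\frac{2(3+\epsilon)\epsilon}{1-(3+\epsilon)\epsilon}<8\epsilon<\delta/2 .
$$

Every member of $\mathbb M_\kappa$ with between $2$ and $h$ elements is in $\mathcal B$ and passes the test in (4). Thus $\mathbb M_\kappa\subset\widehat{\mathbb M}$. A group outside $\mathbb M'$ with at most $h$ elements contains a minimal group $\beta$ outside $\mathbb M'$. This $\beta$ is in $\mathcal B$ and has $\kappa_\beta\le\kappa-\delta$, so it fails the test. Under Condition 1 and (3), Theorem 1(ii) now gives $\widehat{\mathbb M}=\mathbb M_\kappa$.

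In the general case, split the indices into the $q$ residue classes modulo $q$. The law of each subsample is within total variation distance $(n/q)\beta_{\rm mix}(q)$ of the product law [21]. Apply (9) within each subsample, with $z/q$ in place of $z$. The deviation bounds for the subsamples add up to those used above, and a union bound finishes the proof. ∎

*Proof of Corollary 1.* We have $h-1\le1/\delta$, so $\log(8d^{h+1})\le6\delta^{-1}\log d$. By Theorem 3, it suffices that $k\ge7200\,\delta^{-3}\rho_*^{-1}\log d$. Theorem 1(iii) gives $\rho_*\ge\delta^D$. If $\delta=\kappa$, then (8) with $T=1$ gives $\rho_*\ge4^{-D}$. ∎

*Proof of Proposition 1.* Take $P_{\lambda_0}$ with $m=p_1$. Lemma 1 applies because $|\lambda_0|/p_1=1/\kappa$. All conditional coefficients equal $\kappa$, and the full group has mass $p_d/p_1=O(d^{-D})$. By Chernoff's bound, outside an event of probability at most $de^{-k/4}$, each component has at least $k$ observations with $2tV_{i,j}>1$. In that case, $E_i=\{1,\dots,d\}$ implies $2tV_{i,j}>1$ for all $j$. The expected number of indices $i$ with the latter property is $2kp_d/p_1$. ∎

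### A.4 Lower bounds

We use Fano's inequality in the following form; see [22]. Suppose that $N\ge16$ laws each have Kullback–Leibler divergence at most $\frac14\log N$ from a common reference law. Then every rule for identifying the true law errs with probability at least $1/2$ under one of them.

*Proof of Theorem 4(a).* The constants $c,C>0$ depend on $\kappa$ only and may change from line to line. Let $\ell$ be a large multiple of $3$ and $b$ a positive integer. Both are chosen in Step 4. Limits refer to $\ell\to\infty$ and are uniform in $b$.

*Step 1. The variables.* Gallager [12] proved that there is an absolute constant $c_0>0$ with the following property. For all large multiples $\ell$ of $3$, there is a binary $\ell\times2\ell$ matrix with six ones per row and three per column, whose nonzero null vectors over $\mathbb F_2$ have at least $6c_0\ell$ nonzero entries. Fix such a matrix, and say that a row *meets* a column if their common entry is one.

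We describe the code by its local views, as in Tanner [19]. A variable is a pair $(a,x)$, where $a$ is a row and $x$ assigns letters $x_i\in\mathbb F_2^b$, with sum zero, to the six columns that $a$ meets. There are $\ell2^{5b}$ variables.

Call a group *compatible* if no two of its variables assign different letters to the same column. A compatible group has at most one variable per row. We call those with $\ell$ elements *words*. Words correspond to null vectors with entries in $\mathbb F_2^b$, so there are at least $2^{b\ell}$ of them. Distinct words $\alpha,\alpha'$ differ in at least $6c_0\ell$ columns, hence in at least $c_0\ell$ rows. Thus $|\alpha\cup\alpha'|\ge(1+c_0)\ell$.

Put $\varepsilon=\kappa/600$ in (7), and fix $\theta$ with $(1+c_0)^{-D}<\theta<1$. For large $\ell$, distinct words satisfy
$$
p_{|\alpha\cup\alpha'|}\le\theta p_\ell. \tag{10}
$$

*Step 2. The reference measure.* Let $\nu=\lambda_\varepsilon+\nu_1+\nu_2$, with $\nu_1$ and $\nu_2$ as follows.

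The measure $\nu_1$ serves to exclude incompatible groups. For each column $i$, draw a uniformly random map $g$ from $\mathbb F_2^b$ to the three rows that meet $i$. Consider the variables $(a,x)$ such that $a$ meets $i$ and $g(x_i)=a$. Keep each of them independently with probability $\kappa/2$, and call the resulting set $S_i$. Let $\nu_1$ be $w$ times the sum of the laws of the $S_i$, where $w=144\psi_3/\kappa^2$. Every margin of $\nu_1$ equals $6\cdot\frac13\cdot\frac\kappa2\,w=\kappa w$. We need three facts.

- For a pair $\beta$, we have $\Psi_\beta(\nu_1)\ge-2\kappa w\ge-\psi_2/2$.
- Two compatible variables never lie in the same $S_i$. Hence $\Psi_\beta(\nu_1)=0$ for compatible $\beta$ with $|\beta|\ge3$.
- An incompatible triple $\beta$ has $\Psi_\beta(\nu_1)\le-2\psi_3$.

To check the last fact, take two variables of $\beta$ that disagree at some column $i$. Both lie in $S_i$ with probability $\kappa^2/36$. So the $\nu_1$-mass $y$ of the sets containing both is at least $w\kappa^2/36$. By the independent thinning, at most a fraction $\kappa/2$ of this mass also contains the third variable. Therefore
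$$
\Psi_\beta(\nu_1)\le\{D\kappa/2-(1-\kappa/2)\}\,y=-y/2\le-2\psi_3 .
$$

The measure $\nu_2$ gives less slack to words than to their subgroups. It puts mass $p_\ell\{1+(1+\theta)/(2\ell)\}$ on the set of all variables. It puts mass $Dp_\ell/\ell$ on each of the $\ell$ sets obtained by deleting the variables of one row. Then $|\nu_2|\le(2+D)p_\ell$. For a compatible group $\beta$ of size $r$, direct calculation gives
$$
\Psi_\beta(\nu_2)=\frac{Dp_\ell}\ell\Bigl\{\frac{1+\theta}2+(1+D)(\ell-r)\Bigr\}. \tag{11}
$$

The margins of $\nu$ have a common value $m\in[p_1,C]$, and $|\nu|\le C\ell$.

*Step 3. The alternatives.* For each word $\alpha$, put
$$
\nu^\alpha=\nu-\ell^{-1}\,\mathbf 1\{S\supset\alpha\}\,\lambda_\varepsilon .
$$
The mass removed is $p_\ell/\ell$. For $t\le c/\ell$, Lemma 1 applies to $\nu$ and $\nu^\alpha$ with $\xi=p_\ell/(\ell p_1)=o(1/\ell)$. The removal lowers $\Psi_\beta$ by at most $Dp_{|\alpha\cup\beta|}/\ell$, with equality for $\beta=\alpha$. We now locate the coefficients of $P_{\nu^\alpha}$.

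*Pairs and incompatible triples.* Pairs have $\Psi_\beta(\nu^\alpha)\ge\psi_2/2-o(1)$. Incompatible triples have $\Psi_\beta(\nu^\alpha)\le-\psi_3+o(1)$. In both cases $\nu^\alpha(\Delta_\beta)\le2m$. By (6) and Lemma 1(ii), for large $\ell$, pairs have $\kappa_\beta\ge\kappa$ and incompatible triples have $\kappa_\beta\le\kappa-c$.

*Compatible groups $\beta\ne\alpha$ of size $r\ge3$.* We combine (11) with the bound on the removal, using (10) if $r=\ell$ and $p_{|\alpha\cup\beta|}\le p_\ell$ if $r<\ell$. In both cases,
$$
\Psi_\beta(\nu^\alpha)\ge c\,(\ell-r+1)\,p_\ell/\ell .
$$
As the slack is positive, $\nu^\alpha(\Delta_\beta)\le\nu^\alpha(\Gamma_\beta)/\kappa\le Cp_r$. By (6),
$$
\kappa_\beta(\nu^\alpha)-\kappa\ge c\,\xi\,(\ell-r+1)/p_r .
$$
The minimum of $(\ell-r+1)/p_r$ over $3\le r\le\ell$ tends to infinity, as one sees by treating $r\le\ell/2$ and $r>\ell/2$ separately. The right-hand side thus exceeds $\xi$ for large $\ell$, and $\kappa_\beta\ge\kappa$.

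*The word $\alpha$.* Here
$$
\Psi_\alpha(\nu^\alpha)=\psi_\ell-\frac{(1-\theta)Dp_\ell}{2\ell}\le-c\,p_\ell/\ell,
$$
because $\psi_\ell$ decays exponentially. Also, $\nu^\alpha(\Delta_\alpha)=\nu^\alpha(\Gamma_\alpha)/\kappa-\Psi_\alpha(\nu^\alpha)\le Cp_\ell$. Since $\xi=o(1/\ell)$, there is a constant $c_1\in(0,1]$ such that $\kappa_\alpha\le\kappa-c_1/\ell$ for large $\ell$.

Under $P_{\nu^\alpha}$, the collection $\mathbb M_\kappa$ thus consists of the singletons, the pairs, and the compatible groups other than $\alpha$. The stopping groups are $\alpha$ and the incompatible triples. For large $\ell$, Condition 1 holds whenever $\delta\le c_1/\ell$. Condition 2 holds by Lemma 1(i). Distinct words give distinct collections $\mathbb M_\kappa$.

*Step 4. Conclusion.* Let $\ell$ be the largest multiple of $3$ not exceeding $c_1/\delta$, and let $b=\lfloor\frac15\log_2(d/\ell)\rfloor$. Since $\ell\le\sqrt d$, we have $b\ge c\log d$ for small $\delta$.

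Bring the dimension up to $d$ by appending copies of one component. The bias remains zero. Merging repeated components of a group leaves its joint exceedance event unchanged and cannot increase its conditional coefficient. A group consisting of copies of one component has coefficient one. Hence stopping groups contain no repetitions, and Condition 1 is preserved.

We have $\nu^\alpha=(1-f)\nu$ with $0\le f\le1/\ell$ and $\int f\,\mathrm d\nu=p_\ell/\ell$. By Lemma 1(iii),
$$
\mathrm{KL}\bigl(P_{\nu^\alpha}^{\otimes n}\,\|\,P_\nu^{\otimes n}\bigr)\le\frac{8kp_\ell}{m\ell^2}\le Ck\,\ell^{-D-2}.
$$
The logarithm of the number of words is at least $c\,\ell\log d$. Fano's inequality therefore applies when $k\le c\,\ell^{D+3}\log d$. Finally, $D+3=2+1/\kappa$. ∎

*Proof of Theorem 4(b).* Let $\ell=\lfloor D\rfloor\ge15$. On a block $I$ of $\ell$ variables, consider $\lambda_0$ and put $p=p_\ell$. Since $\ell\ge D-1$, we have $p\le4^{1-D}$. Writing $[S]$ for the unit mass at $S$, define
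$$
\nu^-=\lambda_0-p\,[I]+Dp\sum_{j\in I}[I\setminus j],\qquad\nu^+=\nu^-+(\ell+1)p\,[I].
$$
For $2\le|\beta|=r<\ell$,
$$
\Psi_\beta(\nu^+)\ge\Psi_\beta(\nu^-)=Dp\{D(\ell-r)-r-1\}\ge0 .
$$
Moreover, $\nu^-(\Gamma_I)=0$ and $\Psi_I(\nu^+)=0$. Each measure has equal margins, so both yield (2). All proper subgroups of $I$ are tail dependent under both, and $I$ is tail dependent under $\nu^+$ only.

The margin of $\nu^+$ is $m=p_1+\ell p+(\ell-1)Dp$. It satisfies $m\ge p_1\ge\kappa^2$ and $m\ge2(\ell+1)p$, and we have $|\nu^+|\le m/\kappa$. Lemma 1 applies to both measures with $\xi=1/2$. With $f=\mathbf 1\{S=I\}$, it gives
$$
\mathrm{KL}\bigl(P_{\nu^-}^{\otimes n}\,\|\,P_{\nu^+}^{\otimes n}\bigr)\le8k(\ell+1)p/m\le128\,k\,\kappa^{-3}4^{-1/\kappa}. \tag{12}
$$

Take $N=\lfloor d/\ell\rfloor\ge\sqrt d\ge16$ independent blocks of size $\ell$. Let the remaining variables form independent blocks of size one. Under the reference law, all $N$ blocks follow $P_{\nu^+}$. Under the $a$-th alternative, block $a$ follows $P_{\nu^-}$ instead. The exponent measure is the sum of those of the blocks. So (2) holds, and the alternatives have distinct collections $\mathbb M$.

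It remains to check Condition 2. Fix $\beta$, $B$ and $u$ as in that condition. Let $B_a$ be the event that $u\boldsymbol V$ lies in $B$ after all components outside block $a$ are set to zero. Summing over all blocks, $\sum_a\mathbb P[B_a]=u\mu(B)$ by Lemma 1(i). Let $J$ be the number of blocks containing some $j\in\beta$ with $uV_j>1$. Then
$$
\Bigl|\mathbf 1\{u\boldsymbol V\in B\}-\sum_a\mathbf 1_{B_a}\Bigr|\le\binom J2 .
$$
By independence, the right-hand side has mean at most $h^2u^2/2$. The bias is thus at most $h^2t\le\kappa4^{-1/\kappa}/20$. This suffices because $\rho_*\ge4^{-D}$ by (8). Fano's inequality and (12) finish the proof. ∎

### A.5 Parametric models

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

*Proof of Theorem 5(a).* For $j\in\alpha$, put
$$
Y_j=\min_{i\in\alpha\setminus j}(G_i-G_j-\sigma_{ij}^2/2),\qquad\sigma_j=\max_{i\in\alpha\setminus j}\sigma_{ij}.
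$$
We use the usual change of measure for this model [9]. Under the probability with density $W_j$, the vector $(\log(W_i/W_j))_i$ has the original law of $(G_i-G_j-\sigma_{ij}^2/2)_i$. Splitting according to the index of the minimum gives
$$
\mathbb E[W_{(1)}]=\sum_{j\in\alpha}\mathbb P[Y_j>0],\qquad\mathbb E[W_{(2)}]=\sum_{j\in\alpha}\mathbb E[e^{Y_j};Y_j>0].
$$
Fix $j$ with $\mathbb P[Y_j>0]>0$ and write this probability as $\Phi(z)$. Considering an index $i$ that attains $\sigma_j$ shows that $z\le-\sigma_j/2$.

The Gaussian isoperimetric inequality [2] states that the $v$-neighbourhood of a set of standard Gaussian measure $\Phi(x)$ has measure at least $\Phi(x+v)$. The variable $Y_j$ is a $\sigma_j$-Lipschitz function of a standard Gaussian vector. So, for $u>0$, the $(u/\sigma_j)$-neighbourhood of $\{Y_j>u\}$ lies in $\{Y_j>0\}$. It follows that
$$
\mathbb P[Y_j>u\mid Y_j>0]\le\frac{\Phi(z-u/\sigma_j)}{\Phi(z)}\le\frac{\Phi(-\sigma_j/2-u/\sigma_j)}{\Phi(-\sigma_j/2)},
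$$
where the second inequality uses the log-concavity of $\Phi$. The last ratio is the survival function of a $\mathcal N(-\sigma_j^2/2,\sigma_j^2)$ variable conditioned to be positive. Hence
$$
\mathbb E[e^{Y_j}\mid Y_j>0]\le\Phi(\sigma_j/2)/\Phi(-\sigma_j/2).
$$
For a pair there is equality throughout, so $\kappa_{\{i,j\}}=\Phi(-\sigma_{ij}/2)/\Phi(\sigma_{ij}/2)$. The last bound is therefore at most the reciprocal of the smallest pairwise coefficient in $\alpha$. Sum over $j$ and use (5). ∎

*Proof of Theorem 5(b).* Let $f$ and $F$ be the density and distribution function of $Y=\log W_1$, and let $s=|\alpha|$. Condition on the second smallest value in (5). This shows that $\kappa_\alpha$ is the mean of
$$
g(z)=\mathbb E[e^{Y-z}\mid Y\le z]=\int_0^\infty e^{-u}\{1-F(z-u)/F(z)\}\,\mathrm du
$$
under the density proportional to $e^zf(z)F(z)\{1-F(z)\}^{s-2}$. Since $F$ is log-concave, $g$ is nonincreasing. Passing from $s$ to $s+1$ reweights the density by $1-F$, which is nonincreasing too. By Chebyshev's association inequality, the mean of $g$ does not decrease. ∎

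*Proof of Theorem 5(c).* For $u\ge0$, put $g_1(u)=\mathbb P[G_{(1)}>u]$ and $g_2(u)=\mathbb P[G_{(2)}>u]$, with order statistics taken within $\alpha$. By (5), $\kappa_\alpha=I_1/I_2$, where $I_l=\int_0^\infty\tau u^{\tau-1}g_l(u)\,\mathrm du$. Below, $C$ denotes absolute constants.

Fix $u$ and put $H_j(y)=\mathbb P[G_i>u\ \forall i\in\alpha\setminus j\mid G_j=y]$. This function is smooth and positive. It is nondecreasing because the correlations $r_{ij}$ are positive. Both $H_j$ and $g_1$ are log-concave, by Prékopa's theorem that marginals of log-concave functions are log-concave [10]. Define
$$
\pi_j=\frac{\varphi(u)H_j(u)}{g_1(u)},\qquad\Pi=\sum_{j\in\alpha}\pi_j=-\frac{g_1'(u)}{g_1(u)},\qquad\zeta_j=\frac{H_j'(u)}{H_j(u)}.
$$
Monotonicity of $H_j$ gives $\pi_j\le\varphi(u)/\Phi(-u)\le u+1$.

Gaussian integration by parts gives $\mathbb E[G_j\mid G_{(1)}>u]=\sum_ir_{ij}\pi_i$. Integrating $\int_u^\infty y\varphi(y)H_j(y)\,\mathrm dy$ by parts and using log-concavity bounds the same expectation by $\pi_j+\zeta_j$. Thus $\zeta_j\ge r(\Pi-\pi_j)$. Log-concavity also gives
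$$
g_2(u)-g_1(u)=\sum_j\int_{-\infty}^u\varphi(y)H_j(y)\,\mathrm dy\le g_1(u)\sum_j\pi_j\int_0^\infty e^{(u-\zeta_j)x-x^2/2}\,\mathrm dx .
$$

If $\Pi\ge4(u+1)/r$, then $\zeta_j-u\ge r\Pi/2$, and so $g_2(u)\le(1+2/r)g_1(u)$. If $\Pi<4(u+1)/r$ and $u\le1$, the last integrals are bounded, and so $g_2(u)\le Cg_1(u)/r$. In particular, $g_2(0)\le Cg_1(0)/r$.

In the remaining case, $u>1$ and $\Pi<8u/r$. Put $v=r/(8u)\le u$. Log-concavity of $g_1$ gives $g_1(v)\ge g_1(0)e^{-v\Pi}\ge g_1(0)/e$, whence $I_1\ge v^\tau g_1(0)/e$. On the event $\{G_{(2)}>u\}$, one of two fixed components, say $G_i$, exceeds $u$. Subtracting $u(r_{ij})_j$ from $\boldsymbol G$ then leaves both the $i$-th and the second smallest component positive. By the Gaussian shift formula,
$$
g_2(u)\le2e^{-u^2/2}g_2(0)\le Cr^{-1}(8u/r)^\tau e^{-u^2/2}I_1 .
$$
Integrating the bounds of the three cases gives $I_2\le C_\tau r^{-1-\tau}I_1$. ∎

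*Proof of Proposition 2.* The $l$-th term of $\mu$ gives no mass to $\Gamma_\beta$ unless $\beta\subset\alpha_l$. In that case it gives at least $a\mu_0(\Gamma_\beta)>0$, by homogeneity. The same term gives mass at most $\mu_0(\Delta_\beta)$ to $\Delta_\beta$, and gives none unless $\alpha_l$ contains one of two fixed elements of $\beta$. There are at most $2/a$ such indices $l$. For $\beta\in\mathbb M$, the ratio is thus at least $a^2\kappa_0/2$. ∎

## Appendix B. The local CLEF algorithm

**Input:** the sample, the number $k$, the tolerance $\kappa$ and the margin $\delta$.

**Stage 1: finding the stopping groups.**

1. Compute $h$ from (3) and the sets $E_1,\dots,E_n$. Put $\mathcal S=\varnothing$.
2. For $s=2,\dots,h$, consider each group $\beta$ of size $s$ that contains no member of $\mathcal S$. If $\widehat\kappa_\beta<\kappa-\delta/2$, add $\beta$ to $\mathcal S$.

**Stage 2: assembling the maximal groups.**

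3. List the maximal subsets of $\{1,\dots,d\}$ that contain no member of $\mathcal S$, by the method of [11]. This stage does not use the data.

**Output:** the maximal elements of $\widehat{\mathbb M}$.
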